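# Energy-Coupled Split-Horizon Control with a Profit Guarantee for Nonlinear Hydro Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-horizon method of Flamm, Eichler, Warrington, and Lygeros schedules pumped hydro storage with an exact bilinear model for the near future and a linear program thereafter. We ask what fraction of the optimal profit such a controller can guarantee. With a McCormick second stage no positive fraction is guaranteed, even if the head effect is arbitrarily small and the exact stage arbitrarily long. Under slowly varying prices, the controller postpones all operation until the end of the horizon. This also happens on the original two-reservoir test system, under a yearly cycle in which the price triples. We then couple the stages through stored energy instead of volume, so that the second stage becomes a constant-head system plus one battery. With heads evaluated at mid-period, this controller earns at least a fraction $\theta/(\theta^2+(1-\theta^2)R)$ of the optimum, for all reservoir trees, horizons, and nonnegative prices. Here $\theta$ is the smallest ratio of minimum to maximum head, and $R$ measures the imbalance of the filling times. The dependence on $R$ is essentially optimal, since guaranteeing a fraction $R^{-1+\beta}$ is NP-hard for every $\beta\in(0,1)$.

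## I. Introduction

Pumped hydro systems can shift energy between seasons, but scheduling them is difficult. The horizon is long, and the energy carried by a unit of water depends on the head, which makes the problem nonconvex. The split-horizon method [1] keeps the nonlinear model for $T_1$ timesteps, relaxes it afterwards, and solves the problem again as time advances.

Head effects have been treated in several ways. The bilinear problem can be attacked through the extreme points of its flow polytope [2]. Dual dynamic programming (DDP) [3] has been combined with McCormick envelopes [4] and with strengthened Benders cuts [5]. For one plant with discrete operating modes, [6] gives an exact convex hull of possibly exponential size, and a grid formulation with an additive error bound. Potential energy has served to aggregate reservoirs [7] and to convexify a single electrical buffer [8]. Inner and outer battery models have been used to bound the flexibility of thermal loads [9]. Our construction draws on these last three ideas.

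Repeated optimization brings its own difficulties. Relax-and-fix heuristics for lot sizing, the closest analogue of the split-horizon controller, can have unbounded worst-case ratios [10]. Economic model predictive control (MPC) without terminal conditions can remain suboptimal for arbitrarily long horizons [11], and storage problems need not have a finite forecast horizon [12]. Horizon-independent multiplicative bounds under model mismatch are known for positive definite quadratic costs [13]. They do not cover arbitrage, where the profit may be a small difference between large cash flows.

The error bounds in [1] are additive, concern a single solve, and grow with the length of the second stage. Here we ask what *fraction* of the optimal profit is guaranteed in closed loop. Theorem 1 shows that the McCormick controller can miss the entire seasonal profit. Theorem 2 shows that, for a single reservoir, no other linear model in the volumes repairs this if it is exact when the plant is idle. Theorem 3 obtains a horizon-independent fraction by changing the coupling between the stages, and Theorem 4 gives a nearly matching hardness result. We know of no earlier multiplicative guarantee for arbitrage with a head-dependent reservoir network.

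As in [1], prices are known, there are no inflows, and all units have the same efficiency. Our failure results concern slowly varying prices. They do not conflict with the good performance reported in [1] for day-ahead prices.

Section II states the model. Sections III and IV analyze coupling through volume and through energy. Section V proves the hardness result, Section VI treats the test system of [1], and Section VII lists the remaining questions.

## II. Hydro System Model and Split-Horizon Controller

Vector inequalities are componentwise, $\|\cdot\|$ is the 1-norm, and $y^{\pm}=\max(\pm y,0)$.

### A. Nonlinear Exact Model

We consider $N$ reservoirs forming a tree that drains into a basin of constant level. A reversible unit $i$ joins reservoir $i$ to its downstream neighbor. Let $x_i\in[0,C_i]$ be the volume in reservoir $i$, and let $z_i$ be the total volume in it and all reservoirs upstream. The feasible states $z$ form a polytope $K$. It contains the empty state $0$ and the full state $v$, and $0\le z\le v$ on $K$.

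The surface elevation $\ell_i(x_i)$ above the basin is affine and strictly increasing. The head $h_i(z)$ is the difference between the surfaces joined by unit $i$. Its extreme values on $K$ satisfy $0<\underline h_i<\bar h_i$. In suitable units the stored energy is
$$H(z)=\sum_i\int_0^{x_i}\ell_i(\xi)\,d\xi ,$$
a convex quadratic with $\nabla H=h$.

The pumped and released volumes $U_t$ and $V_t$ have positive limits $\bar U$ and $\bar V$. The dynamics and the net electricity consumption are
$$z_{t+1}=z_t+U_t-V_t\in K,\qquad 0\le U_t\le\bar U,\quad 0\le V_t\le \bar V,\tag{1}$$
$$P_t=\sum_i \hat h_{i,t}\left(U_{i,t}/\mu-\mu V_{i,t}\right),\qquad \hat h_t=h\big(z_t+\sigma(z_{t+1}-z_t)\big),\tag{2}$$
where $\mu\in(0,1)$ is the one-way efficiency. The model in [1] has $\sigma=0$. We also consider $\sigma=1/2$, which gives the exact energy for flows that are constant within a timestep. In that case
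$$\hat h_t^\top(z_{t+1}-z_t)=H(z_{t+1})-H(z_t).\tag{3}$$

Given prices $p_t\ge0$ and a terminal energy price $q\ge0$, the profit is
$$\Pi=q\big(H(z_T)-H(z_0)\big)-\sum_{t=0}^{T-1}p_tP_t.\tag{4}$$
Its maximum is denoted by $\Pi^*$, and idling shows that $\Pi^*\ge0$. The terminal term is linearized in [1], which changes (4) by an amount bounded independently of $T$.

### B. Two-Stage Approximation

A *volume-coupled* second stage replaces (2) by a convex piecewise linear function $\phi(z,u)$ of the state and the net flow $u=U-V$. Its value function is
$$\tilde G_t(z)=\min\big\{p_t\phi(z,u)+\tilde G_{t+1}(z+u):\ z+u\in K,\ -\bar V\le u\le\bar U\big\}.\tag{5}$$
The terminal cost $\tilde G_T$ may be any fixed continuous convex function.

The McCormick model is of this form. Every bilinear term in (2) is a multiple of $\nu\xi$, where $\nu$ is a flow divided by its limit and $\xi$ is a fill fraction. This product is replaced by a variable in
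$$\big[\max(0,\nu+\xi-1),\ \min(\nu,\xi)\big],\tag{6}$$
and $\phi(z,u)$ is the least resulting consumption with $U-V=u$.

At each decision time $t=0,T_C,2T_C,\dots$, the controller sets $s=t+T_1$ and globally minimizes
$$\sum_{k=t}^{s-1}p_kP_k+\tilde G_s(z_s)\tag{7}$$
subject to (1) and (2). It then applies the first $T_C$ inputs. If $s\ge T$, it solves the remaining exact problem. For volume coupling we take $1\le T_C\le T_1$, as recommended in [1].

## III. Loss of Profit under Volume Coupling

We call prices *$\rho$-slow* if they are positive and $|\ln(p_{t+1}/p_t)|\le\rho$ for all $t$.

### A. Water Values under Slow Prices

**Assumption 1.** The second stage is exact at rest, i.e., $\phi(z,0)=0$ for all $z\in K$.

Write $\phi$ as the maximum of finitely many functions $a_j(z)+\lambda_j^\top u$, with $a_j$ affine. Under Assumption 1, each $a_j$ is nonpositive on $K$. It therefore either vanishes identically or is at most a negative multiple of $\operatorname{dist}(z,\partial K)$. At least one vanishes identically.

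Let $\psi(u)=\max\{\lambda_j^\top u: a_j\equiv0\}$. This function is sublinear, and for some constant $L$,
$$\psi\le\phi,\qquad |\phi|,|\psi|\le L\|u\|,\qquad \phi(z,u)=\psi(u)\ \text{ if } L\|u\|\le\operatorname{dist}(z,\partial K).\tag{8}$$
Thus $\psi$ is the modeled consumption for moving water slowly.

**Lemma 1.** *Let Assumption 1 hold, let $z$ be interior to $K$, and let $\epsilon>0$. There exist $n$ and $\rho>0$ such that, for all $\rho$-slow prices, all $t\le T-n$, and all $z+d\in K$,*
$$\tilde G_t(z)-\tilde G_t(z+d)\le p_t\big(\psi(d)+\epsilon\|d\|\big).$$

*Proof.* Let $D$ be the diameter of $K$, let $0<2\delta\le\operatorname{dist}(z,\partial K)$, and let $\|y-z\|=\delta$. Suppose an optimal second-stage trajectory from $z$ at time $t$ reaches $z'$ after $n$ steps. By (8), the sum of $\phi$ over these steps is at least $\psi(z'-z)$.

For large $n$, it is feasible to move from $y$ to $z'$ in $n$ equal steps. The $k$th state is at distance at least $\delta(1-k/n)$ from $\partial K$. Hence $\phi=\psi$ on all but at most $LD/\delta$ steps, and the sum of $\phi$ is at most $\psi(z'-y)+2L^2D^2/(\delta n)$.

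Replacing the $n$ prices by $p_t$ changes the cost of either trajectory by at most $p_tn(e^{n\rho}-1)\max|\phi|$. Choosing first $n$ large and then $\rho$ small, and using subadditivity of $\psi$, we obtain
$$\tilde G_t(y)-\tilde G_t(z)\le p_t\big(\psi(z-y)+\epsilon\delta\big).$$
For $d\ne0$, take $y=z-\delta d/\|d\|$. By convexity, $\tilde G_t(z)-\tilde G_t(z+d)$ is at most $\|d\|/\delta$ times the left side. ∎

### B. McCormick Second Stage

We first consider systems whose head variation is smaller than the round-trip loss. These include systems with an arbitrarily small relaxation error per timestep.

**Theorem 1.** *Let $\sigma\in\{0,1/2\}$, let $\underline h_i>\mu^2\bar h_i$ for all $i$, and let $z_0$ be interior to $K$. There exist $n$ and $\rho>0$, depending only on the system and $z_0$, with the following property. For all $1\le T_C\le T_1$ and all $(\rho/T_1)$-slow prices, the McCormick controller applies zero flows at every decision time $t\le T-T_1-n$. This also holds if the envelopes are tightened to the reachable levels, as in [1].*

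*Proof.* By (6), the relaxed product of a flow and $h_i$ lies between $\underline h_i$ and $\bar h_i$ times that flow. Both extremes are attained for small flows at interior states. Since $\underline h_i/\mu>\mu\bar h_i$, Assumption 1 holds and
$$\psi(u)=\sum_i\big(\underline h_iu_i^+/\mu-\mu\bar h_iu_i^-\big).$$

Consider an exact trajectory from $z_0$, with displacement $d$ and total flow $F=\sum_k\|U_k+V_k\|$. Then
$$\begin{aligned}\sum_kP_k-\psi(d)={}&\sum_{k,i}\Big[(\hat h_{i,k}-\underline h_i)U_{i,k}/\mu+\mu(\bar h_i-\hat h_{i,k})V_{i,k}\Big]\\&+\sum_i\big(\underline h_i/\mu-\mu\bar h_i\big)\min\Big(\sum_kU_{i,k},\sum_kV_{i,k}\Big),\end{aligned}\tag{9}$$
and all terms on the right are nonnegative.

Take $\delta$ and $D$ as in Lemma 1, with $z=z_0$. The steps that begin before the cumulative flow reaches $\delta$ carry a flow of at least $\min(F,\delta)$. They begin within $\delta$ of $z_0$, and $\sigma\le1/2$, so their heads $\hat h_i$ are bounded away from $\underline h_i$ and $\bar h_i$. The first sum in (9) is therefore at least a positive multiple of $\min(F,\delta)$. The second is at least a positive multiple of $F-\|d\|$. As $\|d\|\le D$, there is an $\eta>0$, independent of the length of the trajectory, such that
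$$\sum_kP_k\ge\psi(d)+\eta F.\tag{10}$$

Now suppose $z_t=z_0$, and apply Lemma 1 with $\epsilon=\eta/3$. Within the first stage, $|p_k/p_s-1|\le e^\rho-1$. For small $\rho$, replacing $p_k$ by $p_s$ changes the first-stage cost by at most $p_s\eta F/3$. Since $\|d\|\le F$, the objective (7) is at least $\tilde G_s(z_0)+p_s\eta F/3$. Idling is its unique minimizer, and the claim follows by induction on the decision times.

For tightened envelopes, only Lemma 1 at $z_0$ needs to be checked. The tightened stage functions are convex and at least $\phi$. They are at most the exact consumption along reachable trajectories, and equal $\phi$ after a fixed number of steps. Choose $\delta$ so that $y$ is reachable from $z_0$ in one step. The straight path in the proof is then admissible, and its initial steps add only $O(1/n)$ to the estimate. ∎

In words, moving water always looks cheaper in the second stage than in the first, and the second stage keeps receding. For periodic slow prices with peak-to-trough ratio above $\mu^{-2}$, cycling a small volume once per period is profitable. Hence $\Pi^*$ grows linearly in $T$, while the profit of the controller stays bounded.

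### C. Other Linear Second Stages

One might try a pessimistic model, a constant head, or a fitted piecewise linear function instead. The next result covers all such choices that are exact at rest.

**Theorem 2.** *Let $N=1$ and $\sigma=1/2$, and let $\phi$ satisfy Assumption 1. For all $1\le T_C\le T_1$ and $\epsilon>0$, there are positive periodic prices such that $\Pi^*$ grows linearly in $T$ and the controller has $\limsup_{T\to\infty}\Pi/\Pi^*\le\epsilon$.*

*Proof.* Divide $K=[0,v]$ into $m\ge3$ equal cells. Choose $r>\mu^{-2}$ close enough to $\mu^{-2}$ that
$$\mu r\,h(a)<h(b)/\mu\quad\text{for every cell }[a,b].\tag{11}$$
In each season, let the price fall monotonically from $r$ to $1$ and rise monotonically back. It stays at each extreme long enough to fill or empty the reservoir. We take it $\rho$-slow, with $e^{\rho T_1}<\mu^{-2}$ and $\rho$ further restricted below. A full cycle earns $(\mu r-1/\mu)H(v)$ per season.

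We claim that each cell $[a,b]$ with $0<a<b<v$ is traversed a number of times bounded independently of $T$. We may ignore the last $T_1+n$ steps, with $n$ from Lemma 1. Define
$$D_s=\frac{\tilde G_s(a)-\tilde G_s(b)}{b-a}.$$

An optimal first stage never pumps and releases simultaneously. It is also monotone, since by (3) and $e^{\rho T_1}<\mu^{-2}$, shortening the two steps adjacent to a reversal lowers the cost. Suppose it rises from below $b$ to an endpoint $y\ge b$. Shortening its last nonzero step $k$ cannot help, so the left derivative of $\tilde G_s$ at $y$ is at most $-p_kh(y)/\mu$. By convexity, and by the symmetric argument for a descent,
$$D_s\ge p_kh(b)/\mu\ \text{ for a rise to } b,\qquad D_s\le\mu p_kh(a)\ \text{ for a descent to } a,\tag{12}$$
in each case for some $k\in[t,s)$.

Let $\alpha=\psi(1)$ and $\beta=-\psi(-1)$. Lemma 1, applied at $a$ and at $b$, gives $\beta-\epsilon'\le D_s/p_s\le\alpha+\epsilon'$, with $\epsilon'$ as small as we wish. If $\alpha<h(b)/\mu$ or $\beta>\mu h(a)$, one of the events in (12) is impossible for small $\rho$, and the claim holds.

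Otherwise, set $\lambda=h(b)/\mu$. By (11), $\lambda/p_k\in[\beta,\alpha]$ for all $k$, so $p_k\phi(z,u)\ge\lambda u$. With $\Phi_s(z)=\tilde G_s(z)+\lambda z$, equation (5) and Assumption 1 give
$$\min\Phi_T\le\Phi_s(z)\le\Phi_{s+1}(z)\le\max\Phi_T.$$
The sequence $D_s$ thus has total variation bounded independently of $T$. By (12), it changes by at least $h(b)/\mu-\mu rh(a)>0$ between traversals in opposite directions. This proves the claim.

In all but a bounded number of seasons, the volume therefore stays in an interval of length at most $2v/m$. Add to the cash flow of each season $\mu r$ times its increase in $H$. These additions telescope. By (3), the adjusted cash flow is $\int h(y)\pi(y)\,dy$, where an upward crossing of $y$ at price $p$ adds $\mu r-p/\mu$ to $\pi(y)$, and a downward crossing adds $\mu(p-r)\le0$.

Pair each upward crossing with the next downward one, at price $p'$, taking $p'=r$ if the season ends first. The pair contributes $\mu(p'-p)-(1/\mu-\mu)p$. The differences $p'-p$ sum to at most $r-1$, so $\pi(y)\le\mu r-1/\mu$. Consequently $\limsup\Pi/\Pi^*\le2\bar h/(m\underline h)$, and $m$ is arbitrary. ∎

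## IV. Profit Bound under Energy Coupling

In the proofs above, the two stages assign different energies to the same water. We now join them by a map that preserves stored energy. Unless stated otherwise, $\sigma=1/2$.

Let $\theta=\min_i\underline h_i/\bar h_i$, and let $R$ be the smallest number such that
$$\frac{d_i}{c_i}\le R\,\frac{\bar h^\top d}{\bar h^\top c}\qquad\text{for all } i,\quad d\in\{z_0,\,v-z_0\},\quad c\in\{\bar U,\bar V\}.\tag{13}$$
The ratio $d_i/c_i$ is a filling or emptying time for unit $i$, and the fraction on the right is a weighted mean of these times. Hence $R\ge1$. Define
$$\kappa=\frac{\theta}{\theta^2+(1-\theta^2)R}\in\Big[\frac{\theta}{R},\,\theta\Big].\tag{14}$$
For example, a half-full cascade with equal capacities, flow limits, and maximum heads has $R=2N/(N+1)$. If $\theta\ge0.98$, then $\kappa>0.94$ for any number of reservoirs.

### A. Linear Approximate Model

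Let $f(y)=\max(y/\mu,\mu y)$, a sublinear function. Put $b=\bar h-\underline h$ and $Q(z)=H(z)-\underline h^\top z$. Since $0\le\nabla Q\le b$ on $K$, we have $0\le Q(z)\le Q(v)\le b^\top v$.

For $\gamma\in(0,1]$, the model $\mathcal L(\gamma)$ has state $(w,e)\in K\times[0,Q(v)]$. Its step limits and consumption are
$$-\gamma\bar V\le\Delta w\le\gamma\bar U,\qquad-\gamma\,b^\top\bar V\le\Delta e\le\gamma\,b^\top\bar U,\tag{15}$$
$$\tilde P=\sum_i\underline h_if(\Delta w_i)+f(\Delta e).\tag{16}$$
This is the reservoir system with all heads fixed at their minima, together with one independent battery. Its profit is defined as in (4), with stored energy $\underline h^\top w+e$. Let $\tilde\Pi(\gamma)$ be its optimal profit from $(z_0,Q(z_0))$, which is the value of a linear program.

**Lemma 2.** *We have $\tilde\Pi(1)\ge\Pi^*$ and $\tilde\Pi(\gamma)\ge\gamma\tilde\Pi(1)$.*

*Proof.* Map an exact trajectory to $(w_t,e_t)=(z_t,Q(z_t))$. This preserves stored energy. By (3), a step $u$ gives $\Delta e=(\hat h-\underline h)^\top u$, so (15) holds with $\gamma=1$. Sublinearity gives $\tilde P\le\sum_i\hat h_if(u_i)\le P$, which proves the first inequality. For the second, contract a trajectory of $\mathcal L(1)$ toward its initial state by the factor $\gamma$. ∎

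### B. Map from Linear to Nonlinear States

Let $\Gamma:[0,1]\to K$ traverse the polygonal path from $0$ through $z_0$ to $v$ at constant speed. Define
$$M(w,e)=\theta w+(1-\theta)\Gamma(\tau),\tag{17}$$
where $\tau$ is chosen so that
$$H(M(w,e))=\underline h^\top w+e.\tag{18}$$
A share $\theta$ of every reservoir follows the linear model. The remaining share is filled just enough to make the energies agree.

**Lemma 3.** *The map $M:K\times[0,Q(v)]\to K$ is well defined, and $M(z_0,Q(z_0))=z_0$. It sends each feasible step of $\mathcal L(\kappa)$ to a feasible step of (1) with $P\le\tilde P$.*

*Proof.* The point (17) lies in $K$ by convexity. Its energy is continuous and strictly increasing in $\tau$. At $\tau=0$ it is
$$H(\theta w)\le\theta\bar h^\top w\le\underline h^\top w.$$
At $\tau=1$ it is
$$H\big(v-\theta(v-w)\big)\ge H(v)-\underline h^\top(v-w)=\underline h^\top w+Q(v).$$
Thus (18) has a unique solution. For $(z_0,Q(z_0))$, that solution has $\Gamma(\tau)=z_0$.

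A step of $\mathcal L(\kappa)$ is mapped to $u=\theta\Delta w+g$, where either $g$ or $-g$ is a nonnegative combination of $z_0$ and $v-z_0$. We use the flows $U=u^+$ and $V=u^-$. By (3) and (18),
$$\hat h^\top g=(\underline h-\theta\hat h)^\top\Delta w+\Delta e,\qquad\text{where }\ \underline h-\theta\hat h\ge0.\tag{19}$$
The components of $g$ share a sign, so $\sum_i\hat h_if(g_i)=f(\hat h^\top g)$. Using sublinearity twice,
$$P=\sum_i\hat h_if(u_i)\le\theta\sum_i\hat h_if(\Delta w_i)+f(\hat h^\top g)\le\sum_i\underline h_if(\Delta w_i)+f(\Delta e)=\tilde P.$$

It remains to check the flow limits. If $g\ge0$, then (15), (19), and $\hat h\ge\theta\bar h$ give
$$\theta\,\bar h^\top g\le\hat h^\top g\le\kappa(\bar h-\theta\hat h)^\top\bar U\le\kappa(1-\theta^2)\,\bar h^\top\bar U.$$
Condition (13) is linear in $d$, so it applies to $g$ and yields $g\le\kappa R(1-\theta^2)\bar U/\theta$. This bound is trivial if $g\le0$. Hence
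$$u\le\kappa\big(\theta+R(1-\theta^2)/\theta\big)\bar U=\bar U.$$
Reversing signs gives $u\ge-\bar V$. ∎

### C. Split-Horizon Algorithm

Let $s=\min(t+T_1,T)$. A *plan* at time $t$ consists of an exact trajectory from $z_t$ to $z_s$ and a trajectory of $\mathcal L(\kappa)$ from time $s$ to $T$, joined by
$$z_s=M(w_s,e_s).\tag{20}$$
Its profit is computed with (2) before time $s$ and with (16) afterwards.

> **Algorithm 1: Energy-coupled split-horizon control**
>
> Initialize: store an optimal trajectory of $\mathcal L(\kappa)$ from $(z_0,Q(z_0))$.
>
> For $t=0,T_C,2T_C,\dots$:
>
> 1. Turn the stored trajectory into a plan at time $t$, by mapping its linear steps before time $s$ through $M$.
> 2. Replace it by any plan with at least the same profit.
> 3. Apply the first $T_C$ steps, mapping any linear ones through $M$, and store the remainder.

The second stage is a linear program with complete recourse. Step 2 can therefore use the Benders iteration of [1], with cuts in $(w_s,e_s)$ and with (20) placed in the nonlinear stage. That stage need not be solved to optimality.

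**Theorem 3.** *For all $z_0\in K$, all $T$, all $T_1\ge0$ and $T_C\ge1$, and all nonnegative prices, Algorithm 1 produces a feasible schedule with*
$$\Pi\ \ge\ \tilde\Pi(\kappa)\ \ge\ \kappa\,\Pi^*.$$
*If the horizon consists of constant-price blocks, each of length at least $\max_iv_i/(\kappa\min(\bar U_i,\bar V_i))$, then $\Pi=\Pi^*$.*

*Proof.* We use the standard shifting argument of MPC [14]. The sum of the realized profit and the profit of the stored remainder is initially $\tilde\Pi(\kappa)$. By Lemma 3 and $p_t\ge0$, steps 1 and 3 preserve feasibility and do not decrease this sum. Neither does step 2. By (18), its final value is $\Pi$. Lemma 2 gives the second inequality.

For the last statement, take an optimal trajectory of $\mathcal L(1)$ and interpolate linearly between the ends of each block. By sublinearity of $f$, the profit does not decrease. On a block of length $n$, we have $|\Delta w_i|\le v_i/n$ and $|\Delta e|\le b^\top v/n$, so (15) holds with $\gamma=\kappa$. Hence $\tilde\Pi(\kappa)\ge\tilde\Pi(1)\ge\Pi^*$. ∎

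A periodic staircase with small, long steps meets the price conditions of both Theorem 1 and the last statement. On such prices, volume coupling earns a vanishing fraction of the optimum and energy coupling earns all of it.

The maps in Lemmas 2 and 3 use neither prices nor future states. With $T_1=0$, the fraction $\kappa$ therefore also holds for expected profit under any nonnegative price process, if an optimal policy for $\mathcal L(\kappa)$ is mapped through $M$.

For $\sigma=0$, the model does not conserve energy exactly, and the guarantee takes the following form.

**Corollary 1.** *Let $\sigma=0$, and suppose that on every feasible step the initial and mid-period heads agree within a factor $1+\zeta$. Run Algorithm 1 with efficiency $\mu/(1+\zeta)$ in (16). It earns at least $\kappa$ times the optimal profit of the same system with efficiency $\mu/(1+\zeta)^2$.*

*Proof.* Write $P^\sigma_\mu$ for (2). Termwise comparison gives
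$$P^0_\mu\le P^{1/2}_{\mu/(1+\zeta)}\le P^0_{\mu/(1+\zeta)^2}.$$
Combine the first inequality with Lemma 3 and the second with Lemma 2. ∎

## V. Limit on Polynomial-Time Methods

With $T_1=0$ and step 2 omitted, Algorithm 1 needs only one linear program and $T$ scalar quadratic equations. It guarantees at least $\theta/R$. No efficient method can improve the exponent of $R$, even when the head variation is small.

**Theorem 4.** *Fix rational $\mu,\theta_0,\beta\in(0,1)$ and $B\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a schedule with $\Pi\ge R^{\beta-1}\Pi^*/B$ for every system with rational data, $\sigma=1/2$, and $\theta\ge\theta_0$. This holds even for $T=1$ and half-full reservoirs.*

*Proof.* We reduce from Subset Sum, which is NP-complete [15]. Given positive integers $a_0,\dots,a_n$, it asks whether a subset of $a_1,\dots,a_n$ sums to $a_0$. Put $S=\sum_{j\ge0}a_j$ and $\delta=1/(4a_0)$. Fix an integer $m\ge3$ with $(m-2)/(m+3)\ge\theta_0$, and let $0<\epsilon\le1/4$.

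A central reservoir has capacity $\epsilon$ and surface range $[m,m+\epsilon]$. It is joined to the basin with flow limits $\epsilon$. Reservoirs $j=0,\dots,n$ drain into it, with capacities $2a_j$ and flow limits $a_j$. Their surfaces range over $m+m_j\pm2$, where $m_0=2m-1+\delta$ and $m_j=m+1$ for $j\ge1$. All reservoirs start half-full.

Then $\theta\ge\theta_0$. The times $d_i/c_i$ in (13) equal $1$, except for one equal to $S/\epsilon+1/2$, so $R\le2S/\epsilon$.

Set $p_0=\mu/(1-\mu^2)$ and $q=1+p_0/\mu$. By (3), the profit is $\sum_i\hat h_i(U_i-2V_i)$. Let $d_j=a_j\tau_j$, with $|\tau_j|\le1$, be the net intake of reservoir $j$. The central reservoir enforces $|\sum_jd_j|\le2\epsilon$. Bounding the contributions of its level and its outlet gives
$$\Pi\le6(m+S)\epsilon+\sum_j\pi_j,\qquad\pi_j=(m_j+\tau_j)(d_j^+-2d_j^-)-2m\,d_j.$$
Direct substitution shows that
$$\pi_0=\delta d_0-a_0\tau_0(1-\tau_0)\ \text{ if }\tau_0\ge0,\qquad\pi_j=-2a_j|\tau_j|(1-|\tau_j|)\ \text{ if } j\ge1,\ \tau_j\le0,$$
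and that $\pi_j\le-|d_j|$ in the remaining cases.

Round $d_0$ to a nearest point of $\{0,a_0\}$, and each other $d_j$ to a nearest point of $\{0,-a_j\}$. With absolute rounding errors $e_j$,
$$\sum_j\pi_j\le\delta d_0^+-\tfrac12\sum_je_j.\tag{21}$$

Suppose that no subset sums to $a_0$. If $d_0$ is rounded to $0$, then $\delta d_0^+\le e_0/2$. Otherwise, the rounded values sum to a nonzero integer, so $\sum_je_j\ge1-2\epsilon\ge1/2$, while $\delta d_0^+\le1/4$. In both cases (21) is nonpositive, and $\Pi^*\le6(m+S)\epsilon$.

If a subset exists, emptying those reservoirs into reservoir $0$ earns $1/4+\epsilon a_0/2$. The algorithm must then earn at least $\epsilon^{1-\beta}/(8BS)$. This separates the two cases once $\epsilon^\beta<1/(48BS(m+S))$, and such an $\epsilon$ can be written with polynomially many bits. ∎

## VI. Application to the Two-Reservoir Test System

### A. System Description

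The test system of [1] has too much head variation for Theorem 1. Its relaxation violates Assumption 1, because it can generate energy by pumping and releasing at once. We treat it directly, with explicit constants.

Measure volume in reservoir capacities, head in meters, and time in hours. Then $\sigma=0$, $\mu=0.9$, and
$$h_a=200+85x_a-100x_b,\qquad h_b=300+100x_b.$$
The 100 MW ratings give $\bar V=(c,\,0.55c)$ and $\bar U=0.81\bar V$, with $1/156\le c\le1/155$. Both reservoirs start half-full. We use the physical head in both directions, since the sign of $\beta^{b\to a}$ in [1] appears to be a misprint. The McCormick envelopes use the reservoir limits.

### B. Volume Coupling

**Theorem 5.** *Fix $\tilde G_T$ and a compact interval of positive prices. There is an $n$ such that, for all $1\le T_C\le T_1\le24$ and all $(4\times10^{-4})$-slow prices in this interval, the McCormick controller for the test system applies zero flows at every decision time $t\le T-n$.*

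*Proof.* We compute a subgradient of $\tilde G_s$ at $z_0$ and then show that no first stage can profit from it. Use the coordinates $(x,y)=(z_a,z_b-1)$, so that $z_0$ is $(1/2,0)$.

*Step 1: one relaxed timestep.* Let $|\alpha-198|\le7.2$. Define the gain as $\alpha u_a+360u_b$ minus the least relaxed consumption for the given flows, all divided by $c$. By (6), it is the sum of four terms, each depending on one normalized flow $\nu$.

| Flow | Gain | Maximizer |
|---|---|---|
| $V_a$ | $(90-\alpha)\nu+76.5\min(\nu,x)+90\min(\nu,x-y)$ | $x-y^+$ |
| $U_a$ | $(0.81\alpha-256.5)\nu+76.5\min(\nu,1-x)+90\min(\nu,1-x+y)$ | $1-x-y^-$ |
| $V_b$ | $-49.5\nu+49.5\min(\nu,1-x+y)$ | any $\nu\le1-x+y$ |
| $U_b$ | $-37.62\nu+49.5\min(\nu,x-y)$ | $x-y$ |

All slopes in the first two rows have magnitude at least $0.28$. The maximum total gain is
$$0.81\alpha-90+1.81(198-\alpha)x-(268.38-\alpha)y^+-(0.81\alpha-101.88)y^-.\tag{22}$$
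The last two bracketed coefficients exceed $52$.

*Step 2: rotated costs.* We rotate the stage costs as in economic MPC [16]. Set $\alpha_{T-1}=198$ and
$$\alpha_{k-1}=\frac{p_k}{p_{k-1}}\big(\alpha_k+1.81c\,(198-\alpha_k)\big).\tag{23}$$
Since $205.2\,(e^{0.0004}-1)<1.81\cdot7.2/156$, induction gives $|\alpha_k-198|\le7.2$. Define
$$\Phi_k(x,y)=\tilde G_k(x,y)+p_{k-1}(\alpha_{k-1}x+360y)+c\sum_{j=k}^{T-1}p_j(0.81\alpha_j-90).$$
Then (5) takes the form $\Phi_k(x,y)=\min\{r_k+\Phi_{k+1}(x',y')\}$, where the minimum is over the four flows.

In $r_k$, recursion (23) cancels the term in $x$ from (22). Moreover, $360|p_{k-1}-p_k|<23cp_k$. Hence $r_k/(cp_k)$ is at least $29|y|$ plus the shortfall of the gain from (22), with equality when $y=0$.

Let $A(x)=x+c(0.81-1.81x)$. The table gives an $\eta>0$, uniform over the admissible prices, such that
$$r_k\ge\eta\big(|y|+|x'-A(x)|\big).\tag{24}$$
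The map $A$ contracts $I=[0.4,0.55]$ toward $x^*=81/181$. For $x\in I$ and $y=0$, the maximizing flows give $x'=A(x)$ and $y'=0.55c(0.81x-\nu)$, with any $\nu\in[0,1-x]$. Therefore
$$(x,0)\to(A(x),y')\ \text{ is possible with } r_k=0\quad\text{if }x\in I,\ |y'|\le10^{-5}.\tag{25}$$

*Step 3: loss of dependence on the terminal cost.* The state $(x^*,0)$ can be reached from anywhere in a bounded number of steps, and then held at zero rotated cost. As $r_k\ge0$, the functions $\Phi_k$ are uniformly bounded. Being convex, they are uniformly Lipschitz near $(x^*,0)$. We claim that
$$\omega_k=\max_{x\in I}\Phi_k(x,0)-\min\Phi_{k+1}\ \ge0$$
tends to zero uniformly as $T-k\to\infty$.

Follow an optimal trajectory from a minimizer of $\Phi_{k+1}$. Its rotated costs have a bounded sum, so some block of $\lfloor\sqrt{T-k}\rfloor$ consecutive steps costs $o(1)$. By (24) and contraction, its state $z_j$ at the last step $j$ of this block is within $o(1)$ of $(x^*,0)$. So is the state at time $j$ of the trajectory (25) with $y'=0$, started at $(x,0)$ at time $k$. Thus
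$$\Phi_k(x,0)\le\Phi_j(z_j)+o(1)\le\min\Phi_{k+1}+o(1),$$
which proves the claim.

*Step 4: a subgradient at $z_0$.* The convex function $g(x)=\min_y\Phi_{s+1}(x,y)$ varies by at most $\omega_{s+1}$ on $I$. At $x_1=A(1/2)$ it therefore has a subgradient $\chi=O(\omega_{s+1})$. By (24), a minimizing $y$ at $x_1$ has $|y|\le\omega_{s+1}/\eta$.

For large $T-s$, (25) then gives $\Phi_s(1/2,0)\le g(x_1)$, and also $|\chi|\le\eta$. Using (24) again,
$$\Phi_s(x,y)\ge\min_{x'}\big\{\eta|x'-A(x)|+g(x_1)+\chi(x'-x_1)\big\}\ge\Phi_s(1/2,0)+\chi\big(A(x)-A(1/2)\big).$$
Undoing the rotation, we find for large $T-s$ that
$$\tilde G_s(z_0+d)\ge\tilde G_s(z_0)-p_{s-1}(\alpha'd_a+360d_b),\qquad|\alpha'-198|\le7.5.\tag{26}$$
Each component of $(\alpha',360)$ is within $13$ of $h(z_0)=(192.5,350)$.

*Step 5: the exact stage.* Consider at most 24 exact steps from $z_0$, with displacement $d$ and total flow $F$. All heads used are at least $192.5-23\cdot240c>156$. All prices are within $1\%$ of $p_{s-1}$. Hence
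$$\frac{p_kP_k}{p_{s-1}}\ge\sum_ih_i(z_k)\big(1.1U_{i,k}-0.909V_{i,k}\big)\ge h(z_k)^\top u_k+14.1\|U_k+V_k\|.$$
The difference $H(z_{k+1})-H(z_k)-h(z_k)^\top u_k$ equals $\frac12\big(85u_{a,k}^2+100(u_{b,k}-u_{a,k})^2\big)$. By the flow limits, this is at most $\|u_k\|$. Summing and using convexity of $H$,
$$\sum_kp_kP_k\ge p_{s-1}\big(h(z_0)^\top d+13.1F\big).$$
By (26), the objective (7) is at least $\tilde G_s(z_0)+0.1\,p_{s-1}F$. Idling is its unique minimizer, and induction completes the proof. ∎

### C. Comparison on a Yearly Price Cycle

The price $p_t=\exp(0.55\sin(2\pi t/8760))$ satisfies the conditions of Theorem 5, and its peak is more than three times its trough. The system can be filled or emptied within a month. Nevertheless, the long-run profit per year of the McCormick controller is zero.

For energy coupling we have $\theta=100/285$ and $R<1.693$, so $\kappa>0.218$. Corollary 1 applies with $\zeta=0.008$. The model $\mathcal L(\kappa)$ can fill uniformly over the 3220 hours around the trough, and empty over the 2610 hours around the peak. The mean prices on these intervals are below $0.67$ and above $1.6$. The long-run yearly profit of Algorithm 1 is thus at least
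$$(0.892\cdot1.6-0.67/0.892)\,H(v)>0.67\,H(v).$$

Conversely, every schedule consumes at least as much as a battery with state $H(z_t)$ and efficiency $0.908>\mu(1+\zeta)$. The crossing count in the proof of Theorem 2 bounds its yearly profit by
$$(0.908e^{0.55}-e^{-0.55}/0.908)\,H(v)<0.94\,H(v).$$
Energy coupling therefore earns more than 70% of the long-run optimum, for every $T_1$ and $T_C$.

## VII. Conclusion

A volume-coupled split-horizon controller can lose the whole seasonal profit, even with a long exact stage and an accurate relaxation. Coupling through stored energy adds one state to the linear program and secures a fraction of the optimum that is independent of prices and horizons. This fraction tends to one as the head effect vanishes at fixed $R$. Its exponent in $R$ cannot be improved in polynomial time unless $\mathrm P=\mathrm{NP}$.

Several questions remain. The hardness proof uses a branching network, so a chain of reservoirs might admit a guarantee depending on $\theta$ alone. Theorem 2 does not cover second stages that are inexact at rest. Extending Lemma 3 to inflows and to units of different efficiencies would also widen its practical scope.
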